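# Perturbed Iterative Debiasing for Contextual Stochastic Optimization: Minimax Theory and Application to the Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a contextual decision can be made from a pilot estimate with error $a$ and a black-box moment learner with relative bias $r$ and noise level $s$. In this setting, Lyu (2025) states the regret bound $O(a^2+ar+as)$ for an orthogonalized decision rule. We show that this bound is false in general. After repair, and with an extra sample split, its proof gives $O(a^2+ar+s)$.

We remove both bias terms. Our rule iterates the moment correction on a single training sample, perturbs each iterate, and stops when the steps cease to shrink. It needs no continuity, stability or uniform convergence of the learner. In fixed parameter dimension, the minimax regret is of order $\min\{a,s\}$. For log-linear models of dimension $p$ with $r^2\log(e+r^2p)\le1$, it is of order
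$$\min\Big\{a,\ s+rs\sqrt{p/\log(e+r^2p)}\Big\}.$$

We also obtain the exact rate over Hölder classes for learners that are refitted on residuals. For curved problems, a class that includes the newsvendor, the optimal regret in fixed dimension is of order $\min\{a^2,s^2\}$ with two independent fits. With one fit it is larger by a logarithmic factor, which we identify.

## Contents

1. Introduction
2. Literature Review
3. Problem Formulation
4. Methodology: Perturbed Iterative Debiasing
5. Data Reuse and the Role of Perturbation
6. Theoretical Analysis
7. Application: Newsvendor with a Log-Linear Demand Model
8. Conclusion

Appendices: A. General Analysis; B. Analysis of the Lower Bounds; C. Technical Lemmas

## 1 Introduction

Many operational decisions are made by fitting a conditional model of an uncertain outcome and optimizing against it. Errors in the fitted parameter then become losses in the decision. A natural remedy is to fit a second model to the score residuals of the first and use it as a correction.

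Lyu (2025) formalizes this remedy through a Neyman-orthogonal objective. The analysis uses three rates: the error $a$ of the first fit, the relative bias $r$ of the second, and the noise level $s$ of the second. Theorem 6.1 of that paper asserts regret $O(a^2+ar+as)$. We ask for the best regret that any rule can guarantee from the same ingredients.

Since the bias of the correction is proportional to the current error, it is tempting to repeat the correction until the bias disappears. However, the noise bound holds only at arguments chosen independently of the training data, and the corrected parameter depends on those data. The problem is therefore one of data reuse. We resolve it in three steps.

First, we correct the benchmark. A Gaussian location example contradicts the asserted bound, and no rule can avoid regret of order $\min\{a,s\}$.

Second, we construct a rule with regret $O(s)$ in fixed dimension, however poor the pilot is and even if $r$ does not tend to zero. It uses one training sample and $O(\log(e/s))$ evaluations of the moment estimator. It does not estimate a Hessian or a correction coefficient.

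Third, we find the exact price of reusing the sample. For log-linear models with small $r$, the price is $rs\sqrt{p/\log(e+r^2p)}$. For curved problems it is a factor $1+\log(1/s)/\log(1/r)$, which a second independent fit removes. The lower bounds allow a rule to inspect the fitted moment map at every argument.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 present the method and its guarantee under data reuse. Section 6 states the main theorems, Section 7 treats the newsvendor, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Literature Review

**Contextual Stochastic Optimization.** Hu et al. (2022) prove fast rates for plug-in decisions in contextual linear optimization under a noise condition. Hong et al. (2026) give lower bounds for convexity-preserving weighting rules. These results concern given regression guarantees or given families of smoothers. The model with a pilot and a relatively biased moment learner is due to Lyu (2025), which is the closest work to ours.

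**Debiasing with Black-Box Learners.** Orthogonal scores and cross-fitting reduce the effect of nuisance error to second order (Chernozhukov et al., 2018; Foster and Syrgkanis, 2023). Balakrishnan et al. (2023) study minimax optimality when only nuisance error bounds are known, and Gu et al. (2026) separate approximation error from stochastic error in that framework. We adopt their black-box viewpoint for a different target.

When the regression target depends on the parameter, Kallus et al. (2024) evaluate it at a pilot trained on a separate fold. Chen et al. (2022) avoid sample splitting by assuming a stable learner. Repeated fitting of residuals is the idea behind $L_2$ boosting (Bühlmann and Yu, 2003). Standard analyses of such iterations use either a uniform deviation bound or a fresh batch at each step (Balakrishnan et al., 2017). Neither is available here.

**Adaptive Data Analysis.** Adding noise to permit data reuse is an idea of Dwork et al. (2015), and Feldman and Steinke (2018) calibrate the noise to the variance. Livni (2022) gives lower bounds for adaptively queried gradients. Our comparison with an idealized trajectory parallels the change-of-measure argument of Chen et al. (2023) for diffusion models. We also use the Hellinger chain rule (Jayram, 2009; Foster et al., 2024) and a stopping rule in the style of Lepski (1991). To our knowledge, the resulting regret bounds, the certification step that sharpens them, and the matching lower bounds are new.

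## 3 Problem Formulation

### 3.1 The Decision Problem

Let $X\in\mathcal X\subseteq\mathbb R^d$ be a covariate, $Y$ an outcome, and $c(z,Y)$ the cost of a decision $z\in\mathcal Z$. A model $\{P_\theta:\theta\in\Theta\subset\mathbb R^p\}$ defines the risk $R(z,\theta;x)=\mathbb E_{Y\sim P_\theta}[c(z,Y)]$. A loss $\ell$ defines the pseudo-true parameter and the conditional moment:
$$\theta_0(x)=\arg\min_{\theta\in\Theta}\mathbb E[\ell(Y,\theta)\mid X=x],\qquad m(\theta;x)=\mathbb E[\nabla_\theta\ell(Y,\theta)\mid X=x].$$
We call the loss **log-linear** if $\ell(y,\theta)=A(\theta)-\theta^\top\mathbf B(y)$ up to a term free of $\theta$. Squared loss and exponential-family likelihoods are examples.

**Definition 3.1 (Regret).** *With $X$ independent of the training data,*
$$\operatorname{Reg}(\hat z):=\mathbb E\Big[R(\hat z(X),\theta_0(X);X)-\min_{z\in\mathcal Z}R(z,\theta_0(X);X)\Big].$$

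This is the quantity bounded in Theorem 6.1 of Lyu (2025). Cross-fitting there supplies the independence of $X$.

### 3.2 The Nuisance Estimators

Let $\mathcal F\subset L_2(P_X;\mathbb R^p)$ be the set of measurable maps $\mathcal X\to\Theta$. Norms of functions are $L_2(P_X)$ norms. For $\theta\in\mathcal F$, write $m[\theta](x)=m(\theta(x);x)$.

**Definition 3.2 (Moment Learner).** *A moment learner is a map $\theta\mapsto\hat m[\theta]\in L_2(P_X;\mathbb R^p)$, jointly measurable in $\theta\in\mathcal F$ and the training data. It is **pointwise** if $\hat m[\theta](x)=\hat m(\theta(x);x)$ for a jointly measurable random field $\hat m(\theta;x)$.*

The general theory of Lyu (2025) is written for such a field. The newsvendor algorithm in that paper regresses the scores $\nabla_\theta\ell(Y_i,\theta(X_i))$ on $X_i$, which gives a learner that need not be pointwise.

Let $\hat\theta\in\mathcal F$ be a pilot, possibly trained on the same data as $\hat m$. Put $\bar m[\theta]=\mathbb E\,\hat m[\theta]$. The three rates are defined by
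$$\mathbb E\|\hat\theta-\theta_0\|^2\le a^2 \tag{1}$$
and, for every deterministic $\theta\in\mathcal F$,
$$\|\bar m[\theta]-m[\theta]\|\le r\|\theta-\theta_0\|,\qquad \mathbb E\|\hat m[\theta]-\bar m[\theta]\|^2\le s^2. \tag{2}$$
These are Assumptions 6.5(i) and 6.6 of Lyu (2025), with function-valued arguments as in the proof given there. That paper also uses an estimate $\hat\lambda$ of $\lambda^*=(\nabla_\theta m)^{-1}\nabla_\theta R$, evaluated at $\theta_0$. Its rule minimizes
$$R(z,\hat\theta(x);x)-\langle\hat\lambda(z;x),\hat m(\hat\theta(x);x)\rangle. \tag{3}$$

### 3.3 Sources of Error

The noise of the moment learner cannot be reduced to second order. Below, $\Phi$ is the standard normal distribution function.

**Proposition 3.1 (Failure of the Second-Order Bound).** *There are instances satisfying Assumptions 6.1–6.7 of Lyu (2025), with fixed regularity constants, $a=s=n^{-1/2}$ and $r=0$, on which rule (3) has regret $2\Phi(-1)n^{-1/2}$. Hence the bound $O(a^2+ar+as)=O(1/n)$ fails.*

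*Proof.* Take $\Theta=\mathcal Z=[-1,1]$, $P_\theta=\mathcal N(\theta,1)$, $\ell=(y-\theta)^2/2$ and $c(z,y)=-zy$. Let the training folds contain $n\ge2$ observations with mean $\bar Y$, and let $\theta_0\equiv n^{-1/2}$. Use $\hat\theta\equiv0$, $\hat m(\theta;x)=\theta-\bar Y$ and $\hat\lambda=\lambda^*=-z$. Then (3) equals $-z\bar Y$, so the regret is $2\theta_0\,\mathbb P(\bar Y<0)$. □

**Remark 3.1 (The Repaired Benchmark).** Equation (147) of Lyu (2025) replaces $\mathbb E|T_{3c}|$ by $|\mathbb E T_{3c}|$ for a centered term of size $s$. The proof also applies the noise bound at $\hat\theta$, which depends on the same data. With an independent pilot and coefficient bounds uniform in $z$, the argument yields $O(a^2+ar+s)$.

Rule (3) does incur the term $ar$. In the example above, take $\theta_0=ar/2$, $\hat\theta=\theta_0-a$ and $\hat m(\theta)=(1-r)(\theta-\theta_0)$. Then $s=0$ and the regret is $ar$.

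## 4 Methodology: Perturbed Iterative Debiasing

We work under the assumptions collected in Section 6.1. In particular, $\mu I\preceq\nabla_\theta m\preceq LI$ and $r\le\mu/2$. We write $\Pi$ for metric projection and set $\gamma_0=(1-\mu/(2L))^{1/2}$.

### 4.1 The Correction Map

**Definition 4.1 (Noisy Contraction).** *Let $\mathcal C$ be a bounded closed convex subset of a separable Hilbert space, with $\theta_0\in\mathcal C$. A jointly measurable random map $T:\mathcal C\to\mathcal C$ is a **$(\kappa,v)$-contraction** if there is a deterministic measurable $\bar T:\mathcal C\to\mathcal C$ such that, for each fixed $\theta\in\mathcal C$,*
$$\|\bar T(\theta)-\theta_0\|\le\kappa\|\theta-\theta_0\|,\qquad\mathbb E\|T(\theta)-\bar T(\theta)\|^2\le v^2 .$$

Neither map needs to be continuous. For a general loss we use
$$T(\theta)=\Pi_\Theta\big(\theta-\hat m[\theta]/L\big),\qquad \kappa=\gamma_0^2. \tag{4}$$
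For a log-linear loss we use
$$T(\theta)=\arg\min_{u\in\Theta}\big\{A(u)-\langle\nabla A(\theta)-\hat m[\theta],u\rangle\big\},\qquad\kappa=r/\mu. \tag{5}$$
Both formulas are applied at each $x$. In both cases $\kappa\le\gamma_0^2$.

**Lemma 4.1 (Reduction).** *Under Assumptions 6.1 and 6.3, the maps (4) and (5) are $(\kappa,s/\mu)$-contractions on $\mathcal F$. If the learner is pointwise, then for almost every $x$ they are $(\kappa,s(x)/\mu)$-contractions on $\Theta$ toward $\theta_0(x)$, where $\mathbb E\,s(X)^2\le s^2$.*

See Section A.1 for the proof.

### 4.2 The Algorithm

Let $E$ be an $N$-dimensional subspace of the Hilbert space, identified isometrically with $\mathbb R^N$. Let $\xi_0,\xi_1,\dots$ be independent vectors in $E$, independent of the data, with density
$$f(y)=\prod_{i=1}^N\cos^2(\pi y_i/2),\qquad y\in[-1,1]^N. \tag{6}$$
This classical density has bounded support and finite Fisher information.

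**Algorithm 1 (Perturbed Iterative Debiasing).**

*Input:* $T$, $\kappa$, $E$, a fixed $u_0\in\mathcal C$, a bound $D\ge\operatorname{diam}\mathcal C$, a ratio $\gamma\in[\sqrt\kappa,\gamma_0]$, and a horizon $K$.

1. Set $\rho_k=D\gamma^k$ and $\sigma_k=(\gamma-\kappa)\rho_k/(2\kappa\sqrt N)$.
2. For $k=0,\dots,K-1$, compute
$$y_k=\Pi_Eu_k+\sigma_k\xi_k,\qquad u_{k+1}=T(\Pi_{\mathcal C}\,y_k).$$
3. Return $\tilde\theta=u_k$ for the first $k<K$ with $\|u_{k+1}-u_k\|>4\rho_k$. If there is none, return $\tilde\theta=u_K$.

The decision at $x$ minimizes $R(z,\tilde\theta(x);x)$. For a pointwise learner, the algorithm runs separately at each $x$, with $\mathcal C=\Theta$ and $E=\mathbb R^p$. Otherwise it runs once on $\mathcal C=\mathcal F$, and each evaluation of $T$ is one refit on the same sample.

## 5 Data Reuse and the Role of Perturbation

Consider a reference trajectory that uses $\bar T$ in place of $T$. It is independent of the data, so the noise bound is valid along it. Perturbations of size $\sigma_k$ keep the actual and reference trajectories within squared Hellinger distance $O(v^2/\sigma_k^2)$ through step $k$. The stopping rule limits the damage from a failure at step $k$ to $O(\rho_k)$. Together, these facts give the following result.

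**Proposition 5.1 (Accuracy from One Sample).** *Let $T$ be a $(\kappa,v)$-contraction with $0<\kappa\le\gamma_0^2$, and suppose $\operatorname{dist}(\theta_0,E)\le w$. Choose $K$ with $\rho_K\le v$. The following hold with $C$ depending only on $\gamma_0$.*

*(i) Algorithm 1 with $\gamma=\gamma_0$ satisfies*
$$\mathbb P(\|\tilde\theta-\theta_0\|>t)\le CM^2/t^2\quad\text{for all }t>0, \tag{7}$$
*where $M=v+\kappa w+\kappa v\sqrt N$.*

*(ii) Let $\eta=\log(e+\kappa^2N)$. A certified version of the algorithm satisfies (7) with*
$$M=v+\kappa w+\kappa v\sqrt{N/\eta}+\kappa^2v\sqrt N .$$

*(iii) If $w=0$, Algorithm 1 with $\gamma=\sqrt\kappa$ satisfies*
$$\mathbb E\|\tilde\theta-\theta_0\|^2\le C(1+K)(1+\kappa N)v^2.$$

Section A.2 defines the certified version and proves the proposition. That version searches near each iterate for a narrower Gaussian under which $T$ is almost constant. It serves to identify the exact rate, and we do not claim that it is computationally efficient.

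## 6 Theoretical Analysis

### 6.1 Assumptions

**Assumption 6.1 (Loss).** *The set $\Theta$ is convex and compact. The map $m(\cdot\,;x)$ is continuously differentiable, with symmetric Jacobian satisfying $\mu I\preceq\nabla_\theta m\preceq LI$ for some $\mu>0$. Also $m(\theta_0(x);x)=0$.*

**Assumption 6.2 (Risk).** *The map $R(z,\cdot\,;x)$ is $B_R$-Lipschitz for all $z$ and $x$. There is a measurable minimizer $z(\theta;x)$ of $R(\cdot,\theta;x)$.*

**Assumption 6.3 (Rates).** *Conditions (1) and (2) hold with known bounds $a>0$, $0<r\le\mu/2$ and $0<s\le1$.*

**Assumption 6.4 (Dimension).** *One of the following holds.*

- *(P) The learner is pointwise. In this case set $(N,w)=(p,0)$.*
- *(S) The law $P_X$ is known, and $\theta_0$ lies within distance $w$ of a known $N$-dimensional subspace of $L_2(P_X;\mathbb R^p)$.*

In case (P), these requirements are part of the setting of Lyu (2025) once $r\le\mu/2$ and $s\le1$. We do not need that paper's second derivatives of $R$, its Lipschitz Hessian, or its estimate $\hat\lambda$. The next assumption is used only for quadratic rates.

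**Assumption 6.5 (Curvature).** *For all $\theta\in\Theta$ and all $x$,*
$$R(z(\theta;x),\theta_0(x);x)-\min_zR(z,\theta_0(x);x)\le B_Q\|\theta-\theta_0(x)\|^2.$$

### 6.2 Main Convergence Theorem

Write $\eta_N=\log(e+r^2N)$.

**Theorem 6.1 (Main Convergence Rate).** *Suppose Assumptions 6.1–6.4 hold. There are rules using a single training sample with the following guarantees, where $C$ depends only on $\mu$, $L$ and $B_R$.*

*(i) For a general loss,*
$$\operatorname{Reg}(\hat z)\le C\min\{a,\ w+s\sqrt N\}.$$
*In particular, a pointwise learner gives $\operatorname{Reg}(\hat z)\le C\min\{a,s\sqrt p\}$.*

*(ii) For a log-linear loss,*
$$\operatorname{Reg}(\hat z)\le C\min\Big\{a,\ s+rw+rs\sqrt{N/\eta_N}+r^2s\sqrt N\Big\}.$$
*Without certification, the last two terms are replaced by $rs\sqrt N$.*

In each minimum, the plug-in rule attains the first entry. Our method attains the second without using the pilot.

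**Theorem 6.2 (Quadratic Rates and the Value of a Second Fold).** *Suppose Assumptions 6.1–6.5 hold, and let $\kappa$ be as in (4) or (5). Put*
$$\Lambda=1+\frac{\log(1/s)}{\log(1/\kappa)}.$$
*There are rules with the following guarantees, where $C$ depends only on $\mu$, $L$, $B_Q$ and $\operatorname{diam}\Theta$.*

*(i) With one pointwise learner,*
$$\operatorname{Reg}(\hat z)\le C\min\{a^2,\ (1+\kappa p)\Lambda s^2\}.$$

*(ii) With two independent learners, each satisfying the assumptions,*
$$\operatorname{Reg}(\hat z)\le C\min\{a^2,\ (s+\kappa w+\kappa s\sqrt N)^2\}.$$

The proofs are in Sections A.3 and A.4.

### 6.3 Minimax Optimality

A **black-box rule** is a possibly randomized function of $x$, $\hat\theta$, $\hat\lambda$ and the entire map $\theta\mapsto\hat m[\theta]$. It may know the model, the cost, $P_X$ and $(a,r,s)$, but it sees the training data only through the fitted objects. Rule (3) and all of our rules are of this kind. An **instance** is a law of $(X,Y)$ together with estimators satisfying (1) and (2).

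The lower bounds use one model. Let $X$ be uniform on $[0,1]^d$, let $\Theta$ be the unit ball of $\mathbb R^p$, and take $P_\theta=\mathcal N(\theta,I)$, $\ell=\|y-\theta\|^2/2$ and $\mathcal Z=[-1,1]$. The cost is either
$$c_1(z,y)=-zy_p\qquad\text{or}\qquad c_2(z,y)=z^2/2-zy_p .$$
The loss is log-linear with $\mu=L=1$, so $\kappa=r$. The cost $c_2$ satisfies Assumption 6.5. For both costs, $\lambda^*=-ze_p$ is known exactly.

For the Hölder ball $\mathcal W^\beta$ of order $\beta>0$ and radius one, define
$$\eta_*=\log\big(e+r^2s^{-2d/(2\beta+d)}\big),\qquad \psi_*=(s^2/\eta_*)^{\beta/(2\beta+d)}.$$

**Theorem 6.3 (Lower Bounds).** *Let $0<a\le1$, $0<r\le1/2$ and $0<s\le p^{-1/2}$. In each case below, every black-box rule has regret at least the stated amount on some correctly specified instance.*

*(i) For cost $c_1$ and a pointwise learner: $c\min\{a,\ s+rs\sqrt{p/\eta_p}\}$.*

*(ii) For cost $c_1$, a general learner, $p\ge2$ and coordinates of $\theta_0$ in $\mathcal W^\beta$: $c\min\{a,\ s+r\psi_*\}$.*

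*(iii) For cost $c_2$: $c\min\{a^2,\Lambda s^2\}$ with one pointwise learner, and $c\min\{a^2,s^2\}$ with two independent ones.*

*The constant $c>0$ is absolute in (i) and (iii), and depends only on $\beta$ and $d$ in (ii).*

The proof is in Appendix B.

**Corollary 6.1 (Exact Rates).** *In the parameter range of Theorem 6.3, the minimax regret of black-box rules has the following orders. In each row, the upper bound holds for every problem of that type satisfying our assumptions, and the lower bound holds in the Gaussian model.*

| Setting | Minimax regret |
|---|---|
| General loss, pointwise learner, fixed $p$ | $\min\{a,s\}$ |
| Log-linear, pointwise, any $p$ with $r^2\eta_p\le1$ | $\min\{a,\ s+rs\sqrt{p/\eta_p}\}$ |
| Log-linear, general learner, uniform $X$, Hölder $\theta_0$, fixed $p\ge2$, $r^2\eta_*\le1$ | $\min\{a,\ s+r\psi_*\}$ |
| Curved, log-linear, one pointwise learner, fixed $p$ | $\min\{a^2,\Lambda s^2\}$ |
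| Curved, general loss, two independent pointwise learners, fixed $p$ | $\min\{a^2,s^2\}$ |

*Proof.* Combine Theorems 6.1–6.3. In the second row, $r^2\sqrt p\le r\sqrt{p/\eta_p}$. In the third, use piecewise polynomials of dimension $N\asymp(\eta_*/s^2)^{d/(2\beta+d)}$. Then $\eta_N\asymp\eta_*$, $w\lesssim N^{-\beta/d}\asymp\psi_*$ and $s\sqrt{N/\eta_N}\asymp\psi_*$. The term $r^2s\sqrt N$ is absorbed in the same way. □

**Remark 6.1 (Comparison with One-Step Orthogonalization).** Fix $p$, take a pointwise learner, and let $a,r,s\to0$. By the first row, some rule can guarantee $O(a^2+ar+as)$ if and only if $s=O(a^2+ar)$. In that range our bound is at least as good, and it is of strictly smaller order when $s=o(a^2+ar)$. For example, if $a=r=n^{-1/8}$ and $s=n^{-1/2}$, both the asserted and the repaired one-step bounds are of order $n^{-1/4}$. Ours is of order $n^{-1/2}$.

## 7 Application: Newsvendor with a Log-Linear Demand Model

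Let demand and orders lie in $[0,1]$, with cost $c(z,y)=c_u(y-z)^++c_o(z-y)^+$. Model demand by
$$f_\theta(y)=\exp\{\theta^\top\mathbf B(y)-A(\theta)\}.$$
We omit the constant basis function, which would make $\nabla^2A$ singular. Suppose Assumption 6.1 holds and $f_\theta\ge f_{\min}>0$ for all $\theta\in\Theta$.

**Corollary 7.1 (Newsvendor Regret).** *Fix the basis, and suppose Assumption 6.3 holds with rates $(a_n,r_n,s_n)$.*

*(i) If $r_n\le n^{-b_1}$ and $s_n\ge n^{-b_2}$ for some $b_1,b_2>0$, one pointwise learner gives regret $O(\min\{a_n^2,s_n^2\})$. Two independent pointwise learners give this rate without those two conditions.*

*(ii) If $X$ is uniform on $[0,1]^d$ and the coordinates of $\theta_0$ lie in $\mathcal W^\beta$, two independent general learners give regret*
$$O\big(\min\{a_n^2,\ s_n^2+r_n^2s_n^{4\beta/(2\beta+d)}\}\big).$$

*Proof.* We have $\nabla_\theta R=\operatorname{Cov}_\theta(c(z,Y),\mathbf B(Y))$ and $\operatorname{Cov}_\theta(\mathbf B)\preceq LI$, so Assumption 6.2 holds. Likewise, the distribution function satisfies $\|\nabla_\theta F_\theta(z)\|\le\sqrt L/2$.

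Let $z$ and $z_0$ be the quantiles of level $\alpha=c_u/(c_u+c_o)$ under $\theta$ and $\theta_0$. Put $\delta=\sqrt L\|\theta-\theta_0\|/2$. Then $|F_{\theta_0}(z)-\alpha|\le\delta$ and $|z-z_0|\le\delta/f_{\min}$. The regret of $z$ is
$$(c_u+c_o)\int_{z_0}^z(F_{\theta_0}(u)-\alpha)\,du\le(c_u+c_o)\delta^2/f_{\min}.$$
Thus Assumption 6.5 holds, and Theorem 6.2 applies. For the single learner in (i), $\Lambda=O(1)$. For (ii), take $N\asymp s_n^{-2d/(2\beta+d)}$. □

These bounds are never of larger order than the rate $a_n^2+a_nr_n+a_ns_n$ asserted for this application by Lyu (2025). The bound in (i) is of strictly smaller order whenever $s_n=o(a_n)$.

## 8 Conclusion

In the black-box model of debiased contextual optimization, the noise of the moment learner sets the limit on regret. In fixed dimension, the pilot error and the relative bias can both be removed using a single sample. In growing dimension, the bias leaves a residual cost, which we have determined for log-linear models with small $r$. For curved problems in fixed dimension, a second fold saves exactly a logarithmic factor.

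**Future Directions.** Three questions remain open.

- **Large relative bias.** When $r^2\eta_p>1$, our log-linear bounds differ by a factor of order at most $\sqrt{\log(e+p)}$.
- **Growing dimension in other settings.** We have not determined the optimal dependence on $p$ for general losses with small $r$, for curved problems, or for several independent fits.
- **Computation.** We do not know whether an efficient algorithm can gain the factor $\sqrt{\eta_p}$ obtained by certification.

## A General Analysis

### A.1 Proof of Lemma 4.1 (Reduction)

Define $\bar T$ by replacing $\hat m$ with $\bar m$.

For (4), integrating the Jacobian along a segment gives
$$\|\theta-m[\theta]/L-\theta_0\|\le(1-\mu/L)\|\theta-\theta_0\|.$$
Projection is nonexpansive. By (2), the contraction factor is therefore at most $1-(\mu-r)/L\le\gamma_0^2$, and the noise level is at most $s/L\le s/\mu$.

For (5), let $G(g)=\arg\min_{u\in\Theta}\{A(u)-\langle g,u\rangle\}$. Since $A$ is $\mu$-strongly convex, $G$ is $1/\mu$-Lipschitz. Also $G(\nabla A(\theta_0))=\theta_0$ and $m[\theta]=\nabla A(\theta)-\nabla A(\theta_0)$. Hence
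$$\|\bar T(\theta)-\theta_0\|\le\frac{\|\bar m[\theta]-m[\theta]\|}{\mu},\qquad\|T(\theta)-\bar T(\theta)\|\le\frac{\|\hat m[\theta]-\bar m[\theta]\|}{\mu},$$
and (2) gives the claim.

For a pointwise learner, Lemma C.3 allows the same calculations at almost every $x$. □

### A.2 Proof of Proposition 5.1 (Accuracy from One Sample)

Constants in this proof depend only on $\gamma_0$. Since $\kappa\le\gamma^2\le\gamma_0\gamma$,
$$\frac{(1-\gamma_0)\rho_{k+1}}{2\kappa}\le\sigma_k\sqrt N\le\frac{\rho_{k+1}}{2\kappa}. \tag{8}$$

**Step 1: The reference law.** Let $\mathcal D$ denote the randomness in $T$. As functions of $(\mathcal D,y_0,y_1,\dots)$, define $\bar u_0=u_0$ and
$$u_{k+1}=T(\Pi_{\mathcal C}y_k),\qquad\bar u_{k+1}=\bar T(\Pi_{\mathcal C}y_k).$$
Under the actual law $\mathbb P$, $y_k=\Pi_Eu_k+\sigma_k\xi_k$. Let $\mathbb Q$ be the law with the same marginal for $\mathcal D$ under which $y_k=\Pi_E\bar u_k+\sigma_k\xi_k$. Under $\mathbb Q$ the sequence $(y_k)$ is independent of $\mathcal D$, so
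$$\mathbb E_{\mathbb Q}\|u_k-\bar u_k\|^2\le v^2. \tag{9}$$

Call $k$ *resolved* if $k=0$ or $\sigma_{k-1}\sqrt N\ge w$. The resolved indices form an initial segment. By (8), this segment contains every $k$ with $\rho_k\ge2\kappa w/(1-\gamma_0)$. For resolved $k$,
$$\|\bar u_k-\theta_0\|\le\rho_k\qquad\mathbb Q\text{-almost surely}. \tag{10}$$
This holds at $k=0$. If it holds at $k$ and $k+1$ is resolved, then $\|\xi_k\|\le\sqrt N$ gives
$$\|\bar u_{k+1}-\theta_0\|\le\kappa\|y_k-\theta_0\|\le\kappa(\rho_k+w+\sigma_k\sqrt N)\le\kappa(\rho_k+2\sigma_k\sqrt N)=\rho_{k+1}.$$

**Step 2: Change of measure.** For the density (6), $\sqrt f$ belongs to $H^1(\mathbb R^N)$ and $\int\nabla\sqrt f\,(\nabla\sqrt f)^\top=(\pi^2/4)I$. Consequently,
$$\int\big(\sqrt{f(y-h)}-\sqrt{f(y)}\big)^2dy\le\pi^2\|h\|^2/4 .$$
The two conditional laws of $y_j$, given $\mathcal D$ and the past, thus have squared Hellinger distance at most $\pi^2\|u_j-\bar u_j\|^2/(4\sigma_j^2)$.

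Apply Lemma C.1 and (9), and sum a geometric series. Every function $g(\mathcal D,y_0,\dots,y_k)$ with values in $[0,b]$ satisfies
$$\mathbb E_{\mathbb P}\,g\le2\,\mathbb E_{\mathbb Q}\,g+Cb\,v^2/\sigma_k^2. \tag{11}$$

**Step 3: Parts (i) and (iii).** Put $e_k=\|u_k-\theta_0\|$ and
$$Z_k=\min\{e_{k+1},\rho_k\}\,\mathbf 1\{e_{k+1}>2\rho_{k+1}\}.$$
If $k+1$ is resolved, (10) implies $Z_k\le2\|u_{k+1}-\bar u_{k+1}\|$ under $\mathbb Q$. By (8), (9) and (11),
$$\mathbb E_{\mathbb P}Z_k^2\le8v^2+C\rho_k^2v^2/\sigma_k^2\le Cv^2(1+\kappa^2N/\gamma^2). \tag{12}$$
When $w=0$, every index is resolved. Lemma C.2(i) with $j=K$ then proves (iii).

Now let $\gamma=\gamma_0$. Since $Z_{k-1}\ge\rho_k$ on $\{e_k>2\rho_k\}$, (12) gives
$$\mathbb P(e_k>2\rho_k)\le C(v+\kappa w+\kappa v\sqrt N)^2/\rho_k^2$$
for resolved $k\ge1$. For unresolved $k$, the right side exceeds one if $C$ is large enough. Lemma C.2(ii) proves (i).

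**Step 4: The certified algorithm.** If $\kappa\sqrt N\le1$, part (i) already implies (ii), and we use Algorithm 1. Suppose $\kappa\sqrt N>1$. Take $\gamma=\gamma_0$ and set
$$\Gamma=C_0\big(1+\kappa\sqrt{N/\eta}+\kappa^2\sqrt N\big),\qquad\tau_k=\Gamma\sigma_k,\qquad\zeta=\Phi(-\sqrt\eta),$$
where $C_0\ge1$ is fixed in Step 5. Enlarge $D$ so that $\tau_0\ge\operatorname{diam}\mathcal C$, and choose $K$ so that $\tau_K\le v$. Generate $u_0,\dots,u_K$ as in Algorithm 1.

Let $G_{k,c}$ be the Gaussian law on $E$ with mean $c$ and covariance $(\sigma_k^2/\eta)I$. Fix enumerated countable dense sets $\mathcal C'\subset\mathcal C$ and $E'\subset E$. Call $g\in\mathcal C'$ *certified at level $k$* if some $c\in E'$ satisfies
$$\|c-\Pi_Eu_k\|<\sigma_k,\qquad G_{k,c}\{y:\|T(\Pi_{\mathcal C}y)-g\|>\tau_k/2\}<\zeta. \tag{13}$$
Set $g_0=u_0$. For $k\ge1$, let $g_k$ be the first certified point, or $u_0$ if there is none. The output is obtained by applying the stopping rule of Algorithm 1 to $(g_k)$ with radii $(\tau_k)$.

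Any two points certified at level $k$ are within $\tau_k$ of each other. Indeed, their Gaussians have means less than $2\sigma_k$ apart, so the minimum of the two densities has mass at least $2\zeta$. The two exceptional sets in (13) cannot cover this mass. Hence some value of $T$ is within $\tau_k/2$ of both points.

**Step 5: Points near $\theta_0$ are certified.** Fix $k\ge1$ with $\tau_k\ge16C_0\kappa w$. Since $\Gamma\le3C_0\kappa\sqrt N$, we have $\sigma_k\sqrt N\ge w$, so $k$ is resolved. Work under $\mathbb Q$ and put $\bar c=\Pi_E\bar u_k$.

Because $1\le\eta\le2N$, Gaussian concentration gives an absolute constant $C_1$ such that $\|y-\bar c\|\le C_1\sigma_k\sqrt{N/\eta}$ outside a set of $G_{k,\bar c}$-measure at most $\zeta/2$. Also $\rho_k\le C\kappa\sigma_k\sqrt N$ by (8). For $y$ outside that set, (10) yields
$$\|\bar T(\Pi_{\mathcal C}y)-\theta_0\|\le\kappa\big(\rho_k+w+C_1\sigma_k\sqrt{N/\eta}\big)\le\tau_k/8,$$
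once $C_0$ is large enough.

The point $\bar c$ is independent of $\mathcal D$. Therefore the random quantity
$$G_{k,\bar c}\{y:\|T(\Pi_{\mathcal C}y)-\bar T(\Pi_{\mathcal C}y)\|>\tau_k/8\}$$
has mean at most $64v^2/\tau_k^2$. It is smaller than $\zeta/2$ except with probability at most $128v^2/(\zeta\Gamma^2\sigma_k^2)$. Now $\zeta\gtrsim e^{-\eta/2}\eta^{-1/2}$ and $\Gamma^2\ge e^{\eta-1}/\eta$, so $\zeta\Gamma^2$ is bounded below by an absolute constant.

Combining this with (9), the following hold with $\mathbb Q$-probability at least $1-Cv^2/\sigma_k^2$:
$$\|\bar c-\Pi_Eu_k\|<\sigma_k,\qquad G_{k,\bar c}\{y:\|T(\Pi_{\mathcal C}y)-\theta_0\|>\tau_k/4\}<\zeta .$$
Both inequalities persist for a nearby $c\in E'$, because $G_{k,c}$ is continuous in total variation. Every $g\in\mathcal C'$ within $\tau_k/4$ of $\theta_0$ is then certified. By Step 4, $\|g_k-\theta_0\|\le5\tau_k/4$.

**Step 6: Part (ii).** The point $g_k$ is a function of $(\mathcal D,y_{k-1})$. By (11),
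$$\mathbb P(\|g_k-\theta_0\|>2\tau_k)\le C(\Gamma v+\kappa w)^2/\tau_k^2$$
for the indices treated in Step 5. For the remaining $k\ge1$, this is trivial once $C$ is large. Lemma C.2(ii), with radii $\tau_k$, completes the proof. □

### A.3 Proof of Theorem 6.1 (Main Convergence Rate)

By Assumption 6.2 and the optimality of $z(\theta;x)$, the regret of that decision at $x$ is at most $2B_R\|\theta-\theta_0(x)\|$. The plug-in rule therefore has regret at most $2B_Ra$. Integrating (7) gives $\mathbb E\|\tilde\theta-\theta_0\|\le CM$.

Choose the horizon as the first index at which the radius is at most $s/\mu$. In case (S), apply Lemma 4.1 and Proposition 5.1 on $\mathcal F$ with $v=s/\mu$, and bound the $L_1(P_X)$ error by the $L_2(P_X)$ error. In case (P), condition on $X=x$ and apply them on $\Theta$ with $v=(s+s(x))/\mu$. Then integrate over $x$, using $\mathbb E\,s(X)\le s$. The algorithm does not need to know $s(x)$.

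Part (i) follows from Proposition 5.1(i) with $\kappa=\gamma_0^2$. Part (ii) follows from Proposition 5.1(i) and (ii) with $\kappa=r/\mu$, since $\log(e+\kappa^2N)\asymp\eta_N$ with constants depending on $\mu$. In each case we select the rule with the smaller bound. □

### A.4 Proof of Theorem 6.2 (Quadratic Rates)

By Assumption 6.5, it suffices to bound the mean squared parameter error. The plug-in rule gives $a^2$. In case (P), we condition on $X=x$ as in Section A.3 and finish with $\mathbb E\,s(X)^2\le s^2$.

**Part (i).** Take $\gamma=\sqrt\kappa$ and $D=\operatorname{diam}\Theta$. The first $K$ with $\rho_K\le s/\mu$ satisfies $1+K\le C\Lambda$. Apply Proposition 5.1(iii).

**Part (ii).** Run Algorithm 1 with $\gamma=\gamma_0$ independently on $T_1$ and $T_2$. Let $\tilde\theta_1,\tilde\theta_2$ be the outputs, and let $e_1,e_2$ be their errors. Select the output with the smaller value of
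$$d_i=\|T_{3-i}(\tilde\theta_i)-\tilde\theta_i\|.$$
Put $\nu_i=\|T_{3-i}(\tilde\theta_i)-\bar T_{3-i}(\tilde\theta_i)\|$. By independence, $\mathbb E\nu_i^2\le v^2$. Moreover,
$$(1-\kappa)e_i-\nu_i\le d_i\le(1+\kappa)e_i+\nu_i.$$
The selected error is thus at most $2(\min\{e_1,e_2\}+\nu_1+\nu_2)/(1-\kappa)$.

Independence and (7) give $\mathbb P(\min\{e_1,e_2\}>t)\le CM^4/t^4$. Hence $\mathbb E\min\{e_1,e_2\}^2\le CM^2$, with $M$ as in Proposition 5.1(i). □

## B Analysis of the Lower Bounds

In the Gaussian model, $m[\theta]=\theta-\theta_0$. We specify a learner through the map $T(\theta)=\theta-\hat m[\theta]$, whose values are unrestricted in this appendix. Each construction is a finite family of instances, and we bound the average regret over the family. The estimators use a finitely valued random seed. It can be generated from the uniform covariate $X_1$, so the estimators are functions of the training sample.

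### B.1 Two Preliminary Steps

**Lemma B.1 (Reflection).** *Suppose each instance comes with a pilot, a random map $T$ and a deterministic map $T^*$ such that, for every $\theta$,*
$$\|T^*(\theta)-\theta_0\|\le r\|\theta-\theta_0\|,\qquad\mathbb E\|T(\theta)-T^*(\theta)\|^2\le s^2. \tag{14}$$
*Then there is a learner satisfying (2) under which every rule incurs at least half of its regret under $T$.*

*Proof.* Report $T$ or $2T^*-T$ according to an independent fair coin, leaving the pilot unchanged. The reported map has mean $T^*$ and variance at most $s^2$. It equals $T$ on one outcome of the coin, and regret is nonnegative on the other. □

**The two-point bound.** Let $t=\min\{a,s\}/2$. Take $\theta_0\equiv\pm te_p$, $\hat\theta\equiv0$, $T\equiv0$ and $T^*\equiv\theta_0$. The rule sees the same input under both signs. Its average regret is $t$ for cost $c_1$ and at least $t^2/2$ for cost $c_2$. Reflection loses a factor of two, or four with two independent learners. This gives the lower bounds
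$$c\min\{a,s\}\ \text{ for }c_1,\qquad c\min\{a^2,s^2\}\ \text{ for }c_2. \tag{15}$$

### B.2 The Price of Dimension

The next construction produces a fitted map that is equally compatible with two parameters calling for opposite decisions. The map is nevertheless accurate in mean square at every fixed argument.

**Lemma B.2 (Hypercube Construction).** *Let $N\ge1$ and $q=\max\{1,\lceil\log_2(r^2N)\rceil\}$. Let*
$$0<h\le\frac{s}{2\sqrt q},\qquad\Delta=\frac{h\sqrt N}{4},\qquad0<t\le r\Delta .$$
*For each $\theta_0=(b,\varepsilon t)$ with $b\in\{\pm h\}^N$ and $\varepsilon\in\{\pm1\}$, there are maps on $\mathbb R^{N+1}$ satisfying (14) and a pilot with $\|\hat\theta-\theta_0\|^2\le s^2/4+t^2$. When $(b,\varepsilon)$ is uniform, the pair $(T,\hat\theta)$ is independent of $\varepsilon$.*

*Proof.* Note that $q\le N$.

**Step 1: Construction.** Draw a uniform $q$-element subset $S$ of $\{1,\dots,N\}$. Define vectors $W,V\in\mathbb R^N$ by
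$$W_i=b_i\mathbf 1\{i\notin S\},\qquad V_i=\varepsilon b_i\mathbf 1\{i\in S\}.$$
Write $\theta'$ for the first $N$ coordinates of $\theta$. With $\operatorname{sign}0=0$, set
$$\chi(u)=(1-u/\Delta)_+,\qquad \hat\varepsilon(\theta)=\operatorname{sign}\sum_{i=1}^N\operatorname{sign}(\theta_iV_i).$$
Take $\hat\theta=(W,0)$ and
$$T(\theta)=\big(W,\ t\,\hat\varepsilon(\theta)\chi(\|\theta'-W\|)\big),\qquad T^*(\theta)=\big(b,\ t\varepsilon\chi(\|\theta'-b\|)\big).$$
For uniform $b$, the law of $(W,V)$ does not depend on $\varepsilon$. This proves the independence claim. The pilot has squared error $h^2q+t^2\le s^2/4+t^2$.

**Step 2: Bias.** We have
$$\|T^*(\theta)-\theta_0\|=t\big(1-\chi(\|\theta'-b\|)\big)\le(t/\Delta)\|\theta'-b\|\le r\|\theta-\theta_0\|.$$

**Step 3: Noise.** Fix $(b,\varepsilon)$ and $\theta$. Suppose first that $\|\theta'-b\|<\Delta$. Then fewer than $N/16$ coordinates satisfy $\theta_ib_i\le0$. The event $\hat\varepsilon(\theta)\ne\varepsilon$ requires at least half of $S$ to lie among them. A union bound over subsets of the $q$ draws gives
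$$\mathbb P(\hat\varepsilon(\theta)\ne\varepsilon)\le2^q16^{-q/2}=2^{-q}.$$

For arbitrary $\theta$, use that $\chi$ is $1/\Delta$-Lipschitz and $\|W-b\|=h\sqrt q$. The last coordinates of $T(\theta)$ and $T^*(\theta)$ differ by at most
$$rh\sqrt q+2t\,\mathbf 1\{\hat\varepsilon(\theta)\ne\varepsilon,\ \|\theta'-b\|<\Delta\}.$$
Since $r\le1/2$ and $2^q\ge r^2N$,
$$\mathbb E\|T(\theta)-T^*(\theta)\|^2\le h^2q+2r^2h^2q+8t^22^{-q}\le2h^2q\le s^2 .$$
This verifies (14). □

For cost $c_1$, a decision $z$ has regret $t-z\varepsilon t$ in this family. Any decision independent of $\varepsilon$ has average regret $t$. After reflection, the lower bound is $t/2$.

**Proof of Theorem 6.3(i).** If $a\le s$ or $p=1$, use (15). Otherwise apply Lemma B.2 with
$$N=p-1,\qquad h=s/(2\sqrt q),\qquad t=\min\{a/2,r\Delta\}.$$
Let all objects be constant in $x$, so that the learner is pointwise. The pilot satisfies (1), and $s\sqrt p\le1$ places $\theta_0$ in the interior of $\Theta$. Since $q\le3\eta_p$, we have $t\ge c\min\{a,rs\sqrt{p/\eta_p}\}$. Taking the larger of this bound and (15) proves the claim. □

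**Proof of Theorem 6.3(ii).** By (15), we may assume $a>s$. Set $N=\lceil(\eta_*/s^2)^{d/(2\beta+d)}\rceil$, so that $\eta_N\asymp\eta_*$.

Rescale a fixed smooth bump into $N$ disjoint cubes of side $1/\lceil N^{1/d}\rceil$, obtaining orthonormal functions $\varphi_1,\dots,\varphi_N$. For $b\in\{\pm h\}^N$, the Hölder norm of $\sum_ib_i\varphi_i$ is at most $ChN^{1/2+\beta/d}$. Choose $h=c_0N^{-1/2-\beta/d}$. For small $c_0$, this norm is at most $1/2$, and
$$h\le c_0s/\sqrt{\eta_*}\le s/(2\sqrt q).$$

The functions $\varphi_1e_1,\dots,\varphi_Ne_1$ and the constant function $e_p$ are orthonormal. They identify $\mathbb R^{N+1}$ with a subspace of $L_2(P_X;\mathbb R^p)$. Apply Lemma B.2 in that subspace with $t=\min\{a/2,r\Delta\}$. The resulting parameters take values in the interior of $\Theta$, with coordinates in $\mathcal W^\beta$.

Extend $T$ and $T^*$ by first projecting the argument onto the subspace. Projection does not increase the distance to $\theta_0$, so (14) is preserved. Finally, $\Delta\asymp N^{-\beta/d}\asymp\psi_*$. Combine the bound $t/2$ with (15). □

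### B.3 The Logarithmic Price of a Single Fit

**Proof of Theorem 6.3(iii).** The claim for two learners is (15). For one learner, we work on the last coordinate axis. All maps depend only on $\theta_p$ and are constant in $x$. The regret of $z$ is $(z-\theta_0)^2/2$.

Let $\omega=r/8$, $t_j=\omega^j$ and $J=\lfloor\log(1/s)/\log(1/\omega)\rfloor$. Since $\Lambda\le4J+5$, (15) suffices when $J=0$. Assume $J\ge1$.

**Step 1: A tree of parameters.** For $\varepsilon\in\{\pm1\}^J$, put $b_j=\sum_{i\le j}\varepsilon_it_i$ and $\theta_0=b_J$. Let $I_0=\mathbb R$ and
$$I_j=I_j(\varepsilon)=[b_j-t_j/2,\ b_j+t_j/2].$$
These intervals are nested. Define $T^*_\varepsilon=b_j$ on $I_{j-1}\setminus I_j$ for $1\le j\le J$, and $T^*_\varepsilon=b_J$ on $I_J$.

On $I_{j-1}\setminus I_j$ we have $|b_j-\theta_0|\le2\omega t_j$ and $|\theta-\theta_0|\ge t_j/4$. The ratio is at most $8\omega=r$, which gives the first condition in (14).

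**Step 2: An ambiguous report at each level.** Let $\varepsilon'$ be $\varepsilon$ with its $j$th sign reversed. The intervals $I_j(\varepsilon)$ and $I_j(\varepsilon')$ are disjoint subsets of $I_{j-1}$. Define
$$T_j=\begin{cases}T^*_\varepsilon&\text{on }I_j(\varepsilon),\\ T^*_{\varepsilon'}&\text{on }I_j(\varepsilon'),\\ (T^*_\varepsilon+T^*_{\varepsilon'})/2&\text{elsewhere.}\end{cases}$$
This map is symmetric in $\varepsilon$ and $\varepsilon'$. The maps $T^*_\varepsilon$ and $T^*_{\varepsilon'}$ agree outside $I_{j-1}$. Inside it, both lie within $2t_j$ of $b_{j-1}$. Therefore
$$|T_j-T^*_\varepsilon|\le4t_j\,\mathbf 1_{I_{j-1}\setminus I_j}. \tag{16}$$

**Step 3: Mixing the levels.** Put $s_*^2=\min\{s^2,a^2/J\}$ and $\pi_j=s_*^2/(16t_j^2)$. Since $t_J\ge s$, we have $\sum_j\pi_j\le1$. With probability $\pi_j$, report $T_j$ and the pilot $\theta_0-\varepsilon_jt_j$. With the remaining probability, report $T^*_\varepsilon$ and the pilot $\theta_0$.

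The sets in (16) are disjoint across $j$. The mean squared deviation from $T^*_\varepsilon$ at each argument is therefore at most $s_*^2$, so (14) holds. The pilot has mean squared error $Js_*^2/16\le a^2$.

**Step 4: Regret.** The report at level $j$, including the pilot, is identical for $\varepsilon$ and $\varepsilon'$. Their parameters are $2t_j$ apart. The average regret over uniform $\varepsilon$ is thus at least
$$\sum_{j=1}^J\pi_jt_j^2/2=\min\{a^2,Js^2\}/32 .$$
Lemma B.1 and $\Lambda\le9J$ finish the proof. □

## C Technical Lemmas

### C.1 Hellinger Chain Rule

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The first inequality below is known, with a better constant (Jayram, 2009; Foster et al., 2024, Lemma D.2). We include a short proof.

**Lemma C.1.** *Let $P$ and $Q$ be laws of $(\mathcal D,y_0,\dots,y_k)$ with the same marginal for $\mathcal D$. Let $p_j$ and $q_j$ be the conditional densities of $y_j$ given the preceding variables, and put $h_j^2=H^2(p_j,q_j)$. Then*
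$$H^2(P,Q)\le9\sum_{j\le k}\mathbb E_Qh_j^2.$$
*Moreover, $\mathbb E_Pg\le2\mathbb E_Qg+2bH^2(P,Q)$ whenever $0\le g\le b$.*

*Proof.* Under $Q$, let $U_j=\sqrt{p_j(y_j)/q_j(y_j)}-1\ge-1$. Given the past, $U_j$ has mean $-h_j^2/2$ and second moment at most $h_j^2$. Put $W_j=\prod_{i\le j}(1+U_i)$, so that $\mathbb E_QW_k=1-H^2(P,Q)/2$.

For $l\ge0$ and $U\ge-1$,
$$\frac1{1+l+lU}=\frac1{1+l}-\frac{lU}{(1+l)^2}+\frac{l^2U^2}{(1+l)^2(1+l+lU)}.$$
The last term is at most $U^2$, and $l/(1+l)^2\le1/4$. Taking conditional expectations and summing gives
$$\mathbb E_Q\frac1{1+W_k}\le\frac12+\frac98\sum_j\mathbb E_Qh_j^2.$$
By convexity, $1/(1+l)\ge1/2+(1-l)/4$. The left side is therefore at least $1/2+H^2(P,Q)/8$, which proves the first claim. The second follows from $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$. □

### C.2 The Stopping Rule

**Lemma C.2.** *Let $\rho_k=\rho_0\gamma^k$ with $0<\gamma\le\gamma_0$. Let $u_0,\dots,u_K$ be any sequence, with errors $e_k=\|u_k-\theta_0\|$ and $e_0\le2\rho_0$. Let $\tilde\theta$ be the output of the stopping rule, and define $Z_k$ as in Section A.2. The following hold with $C$ depending only on $\gamma_0$.*

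*(i) For every $j\le K$,*
$$\|\tilde\theta-\theta_0\|\le C\big(\rho_j+\max_{k<j}Z_k\big),$$
*where an empty maximum is zero.*

*(ii) Suppose $\gamma=\gamma_0$, $\rho_K\le M$, and $\mathbb P(e_k>2\rho_k)\le M^2/\rho_k^2$ for $1\le k\le K$. Then (7) holds.*

*Proof.* (i) If the rule reaches index $k$, its remaining movement is at most $4\rho_k/(1-\gamma)$. If $e_k\le2\rho_k$ for all $k\le j$, the rule reaches $j$, and the bound follows.

Otherwise let $k+1\le j$ be the first index with $e_{k+1}>2\rho_{k+1}$. The rule reaches $k$, and there are two cases.

- It stops at $k$. Then $e_{k+1}>4\rho_k-e_k\ge2\rho_k$, so $Z_k=\rho_k$. The error is at most $2Z_k$.
- It continues. Then $e_{k+1}\le6\rho_k$, so $e_{k+1}\le6Z_k$. Since $\rho_{k+1}\le Z_k$, the error is at most $6Z_k+4Z_k/(1-\gamma)$.

(ii) For $t>M$, let $j$ be the last index with $\rho_j\ge t$, or $j=0$ if there is none. Then $j\le K$ and $\rho_j\le t/\gamma_0$. By a union bound, $e_k\le2\rho_k$ for all $k\le j$, except with probability at most $M^2/((1-\gamma_0^2)t^2)$. Outside that event, (i) bounds the error by $Ct$. Rescaling $t$ gives (7) for $t>CM$. For smaller $t$, it holds after enlarging the constant. □

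### C.3 From Integrated to Conditional Rates

**Lemma C.3.** *Let a pointwise learner satisfy (2). Let $s(x)^2$ be the supremum over $\theta\in\Theta$ of the total variance of $\hat m(\theta;x)$. Then $\mathbb E\,s(X)^2\le s^2$. Moreover, for almost every $x$,*
$$\|\bar m(\theta;x)-m(\theta;x)\|\le r\|\theta-\theta_0(x)\|\quad\text{for all }\theta\in\Theta. \tag{17}$$

*Proof.* We use the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1). It implies that a Borel subset of $\mathcal X\times\Theta$ has a universally measurable projection on $\mathcal X$ and a universally measurable selector on that projection. Universally measurable maps agree $P_X$-almost everywhere with Borel maps.

Express the variance as $\frac12\mathbb E\|\hat m(\theta;x)-\hat m'(\theta;x)\|^2\in[0,\infty]$, where $\hat m'$ is an independent copy. This is a Borel function of $(x,\theta)$, so $s(\cdot)$ is universally measurable. For each integer $j\ge1$, select $\theta_j(x)$ at which the variance exceeds $\min\{s(x)^2,j\}-1/j$. Apply (2) to $\theta_j$ and let $j\to\infty$. This proves the first claim.

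For the second, select a value $\theta(x)$ violating (17) wherever one exists, and set $\theta(x)=\theta_0(x)$ elsewhere. At the latter points, both sides of (17) vanish. If the former set had positive measure, squaring and integrating would contradict (2). □
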